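# Smaller Assured ReLU Architectures for Model Predictive Control of LTI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a Rectified Linear Unit (ReLU) network must be for some choice of its weights to reproduce exactly the Model Predictive Control (MPC) law of a Linear Time-Invariant (LTI) system with arbitrary real data. For $n$ states and $\rho$ inequality constraints, the AReN algorithm of Ferlez and Shoukry uses a region bound $N\ge 2^{\rho/2}$ and returns on the order of $N^{n+1}$ neurons. Later representation theorems are quadratic in the number of regions. We give a closed-form architecture with fewer than $2^{\rho/2}$ narrow layers that works for all data. Up to polynomial factors, this is optimal in the worst case among networks with rational weights of polynomial length. With unrestricted weights, we reduce the dependence on the number of critical regions to a cube root. In particular, $2^{\rho/6+o(\rho)}$ neurons suffice for almost every plant of fixed dimensions.

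## 1 Introduction

The architecture of a neural controller is fixed before training, so it is useful to know in advance that it can express a good control law. For LTI systems with quadratic cost, the MPC law is continuous and piecewise linear (CPWL) [2], and some ReLU network therefore equals it. AReN [1] finds a sufficient architecture without solving the MPC problem. It bounds the number of affine pieces and inserts that bound into a representation valid for all CPWL functions.

We keep the hypotheses of [1] and its guarantee of exactness, and we reduce the size. In particular, we assume nothing about the arithmetic or the conditioning of the data. Two observations make this possible.

- A two-sided constraint can be imposed with one saturation and two smaller quadratic programs. Unrolling this recursion gives a network that never tells upper bounds from lower bounds, and so need not enumerate regions (Theorem 1).
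- A network can locate the optimal active set at subexponential cost. The only expensive operation left is division by a determinant, and many determinants can share one stored reciprocal (Theorem 2).

For a single-input, single-output plant, each further step of the horizon asymptotically multiplies the size of AReN's architecture by at least $4^{n+1}$. The factor is $4$ in Theorem 1. For almost every plant it is $4^{1/3}<1.59$ in Theorem 2. Theorem 3 shows that $4$ is optimal for weights of polynomial length.

**Related work:** Exact representations of MPC laws appear in [1, 3, 4], with sizes governed by the explicit solution. The best applicable size bound that we know is due to Chen, Garudadri and Rao [5]: $O(q^2)$ neurons for a scalar CPWL function with $q$ convex pieces, or $O(kq)$ if it has $k$ distinct affine components. Depth alone is settled in [6], where two hidden layers are shown to suffice. Smaller networks for MPC are known if they may be implicit [7] or approximate [8]. Exact networks that simulate optimization algorithms are built in [9, 10]. The latter uses lattice reduction, which does not apply to arbitrary real data.

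Our first construction is a branch-free form of Seidel's recursion [11]. The second combines Tardos's fixing of variables [12], Gärtner's search [13], the Goldfarb–Idnani step [14], division-free determinants [15], Montgomery's batch inversion [16], and storage by bit extraction [17, 18]. Running several copies to avoid transition zones follows [19]. The prime-denominator obstruction behind Theorem 3 is of the kind that Black et al. established for support functions of polytopes, as reported in [10, §8].

## 2 Problem Formulation

### 2.1 Plant, Controller and Network

Let $x_{t+1}=Ax_t+Bu_t$ and $y_t=Cx_t$, with $n$ states, $m$ inputs and $l$ outputs. Given $x_0=x$, the controller chooses $U=(u_0,\dots,u_{N_c})$ to minimize

$$J(U,x)=x_{N_c+1}^\top Px_{N_c+1}+\sum_{t=0}^{N_c}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$

The constraints are $u_{\min}\le u_t\le u_{\max}$ for $0\le t\le N_c$, and $y_{\min}\le y_t\le y_{\max}$ for $1\le t\le N_c$. Here $P,Q\succeq0$, $R\succ0$, and each lower bound is strictly below its upper bound. The law $\mu_{\rm MPC}(x)$ is the first input of the optimizer.

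There are $\omega=m(N_c+1)$ variables and $r=\omega+lN_c$ two-sided constraints, hence $\rho=2r$ inequalities. We write the constraints as

$$\underline h_j\le h_j(U,x)=g_j^\top U+f_j^\top x\le\overline h_j,\qquad j=1,\dots,r.$$

A set of constraints is *independent* if its vectors $g_j$ are linearly independent. The number of nonempty independent sets is at most

$$D=\sum_{j=1}^{\omega}\binom rj<2^{\rho/2}.$$

As in [1], a network is a chain of fully connected ReLU layers followed by an affine output layer. Its *architecture* is the list of layer widths.

### 2.2 Optimal Bases

Subtracting the unconstrained minimizer from $U$ gives the standard form [2]

$$\min_z \tfrac12z^\top Hz\quad\text{subject to}\quad Gz\le b,\qquad b=b(x)=W+Sx,$$

where $H\succ0$ and the $\rho$ rows of $G$ are the $\pm g_j^\top$. Put $M=GH^{-1}G^\top$. A *multiplier* for $b$ is a vector $\lambda$ with $\min\{\lambda,b+M\lambda\}=0$ entrywise. It yields the optimizer $z^*(b)=-H^{-1}G^\top\lambda$, whose slack is $b+M\lambda$.

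For $\alpha\subseteq\{1,\dots,\rho\}$, let $K_\alpha$ be the matrix whose $j$th column is $-Me_j$ if $j\in\alpha$, and the unit vector $e_j$ otherwise. Define

$$d_\alpha=\det M_{\alpha\alpha}=(-1)^{|\alpha|}\det K_\alpha,\qquad \hat K_\alpha=(-1)^{|\alpha|}\operatorname{adj}K_\alpha .$$

Call $\alpha$ a *basis* if its rows of $G$ are independent. Then $d_\alpha>0$ and $K_\alpha^{-1}=\hat K_\alpha/d_\alpha$. A basis is *optimal* for $b$ if $K_\alpha^{-1}b\ge0$. This vector then lists the multipliers on $\alpha$ and the slacks off $\alpha$. The closed polyhedron of states at which $\alpha$ is optimal is its *critical region*.

By Carathéodory's theorem, every feasible $b$ has an optimal basis. Hence $z^*$ is CPWL, and so Lipschitz, on the convex cone of feasible $b$.

### 2.3 Main Problem

**Problem 1** ([1]). Given a compact set $X$ of feasible states, and without solving for $\mu_{\rm MPC}$, specify an architecture that equals $\mu_{\rm MPC}$ on $X$ for some real weights.

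AReN's first layer has $N\sum_{i\le n}\binom Ni$ neurons [1, Theorems 2 and 7]. Here $N$ counts the sets of rows of $M$ that are nonnegative on a common nonzero vector [1, Theorem 5]. These rows come in opposite pairs, so $N\ge2^{\rho/2}$.

## 3 Framework

### 3.1 Imposing One Constraint

Let $\operatorname{sat}_k$ denote projection onto $[\underline h_k,\overline h_k]$. We suppress $x$ when it is fixed.

**Lemma 1.** *Let $U'$ minimize $J$ over a polyhedron, and let $U^*$ minimize $J$ over the part of it that satisfies constraint $k$. Then $h_k(U^*)=\operatorname{sat}_k(h_k(U'))$.*

*Proof.* If $U'$ satisfies constraint $k$, then $U^*=U'$ by strict convexity. Suppose that $h_k(U')>\overline h_k>h_k(U^*)$. A short move from $U^*$ toward $U'$ then stays feasible and lowers $J$, which is impossible. The lower bound is symmetric. ∎

### 3.2 Structure of the Main Algorithm

For an independent $\alpha\subseteq\{1,\dots,r\}$ and $c\in\mathbb R^\alpha$, let $\Phi_\alpha(c,x)$ minimize $J$ subject only to $h_j=c_j$ for $j\in\alpha$. This map is linear in $(c,x)$.

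**Algorithm 1.** Start from the unconstrained minimizer $U=\Phi_\emptyset(x)$. Visit the nonempty independent sets $\alpha$ in increasing order of $\sum_{j\in\alpha}2^j$. At each one, with $k=\min\alpha$:

1. Set $c_k=\operatorname{sat}_k(h_k(U,x))$, and set $c_j=h_j(U,x)$ for the other $j\in\alpha$.
2. Replace $U$ by $\Phi_\alpha(c,x)$.

The sequence of steps does not depend on $x$, so each step can be a layer.

**Theorem 1.** *For all real data, the architecture with $D$ hidden layers of width $2n+\omega+1$ implements $\mu_{\rm MPC}$ exactly on the whole feasible set. For rational data, the weights can be taken rational with polynomial bit length.*

*Proof.* Let $\alpha\subseteq\{k+1,\dots,r\}$ be independent, and let $c\in\mathbb R^\alpha$ lie within the bounds. Write $\mathcal P(k,\alpha,c)$ for the problem of minimizing $J$ subject to $h_\alpha=c$ and constraints $1,\dots,k$. Suppose that it is feasible, with optimizer $U^*$.

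We claim that the steps for the independent sets $\alpha\cup\beta$ with $\emptyset\ne\beta\subseteq\{1,\dots,k\}$, taken in order, carry $\Phi_\alpha(c,x)$ to $U^*$. The case $k=0$ is immediate.

For $k\ge1$, the steps with $k\notin\beta$ come first. By induction, they produce the optimizer $U'$ of $\mathcal P(k-1,\alpha,c)$. If $\alpha\cup\{k\}$ is dependent, no steps remain. In that case $h_k$ is constant on $\{h_\alpha=c\}$, so feasibility gives $U'=U^*$.

Otherwise the next step is that of $\alpha\cup\{k\}$. By Lemma 1, it produces $\Phi_{\alpha\cup\{k\}}(c',x)$ with $c'=(c,h_k(U^*))$. The feasible set of $\mathcal P(k-1,\alpha\cup\{k\},c')$ contains $U^*$ and lies within that of $\mathcal P(k,\alpha,c)$. Its optimizer is therefore $U^*$, and by induction the remaining steps reach it. This proves the claim.

Taking $k=r$ and $\alpha=\emptyset$ shows that Algorithm 1 returns the optimizer. The induction also shows that every value $c_j$ copied in step 1 lies within its bounds.

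The layer for $\alpha$ applies the ReLU to $\pm x$, to $h_j-\underline h_j$ for $j\in\alpha$, and to $h_k-\overline h_k$. These are at most $2n+\omega+1$ neurons. Since

$$\operatorname{sat}_k(h)=\underline h_k+(h-\underline h_k)_+-(h-\overline h_k)_+,$$

the vectors $x$, $c$ and $\Phi_\alpha(c,x)$ are affine functions of their outputs. Any surplus layers pass on $u_0-u_{\min}\ge0$. Finally, each $\Phi_\alpha$ comes from one linear system of polynomial size, which gives the bit bound. ∎

### 3.3 A Cube-Root Bound

**Definition 1.** The *degeneracy* of $X$ is the maximum, over $x\in X$, of the number of constraints active at the optimizer minus their rank. We write $q$ for the number of bases whose critical regions meet $X$.

**Theorem 2.** *Let the data be real, and let $X$ be a compact set of feasible states with degeneracy at most $\kappa$. Let $\Delta$ and $L$ be integers with $\min\{q,D+1\}\le\Delta\le2^r$ and $1\le L\le\Delta$. Then an architecture depending only on $(n,m,l,N_c,\kappa,\Delta,L)$ implements $\mu_{\rm MPC}$ exactly on $X$, using at most*

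$$\Xi\cdot\big(L+\sqrt{\Delta/L}+2^{O(\sqrt\rho)}\big)\ \text{neurons}\quad\text{and}\quad \Xi\cdot\big(L+\Delta/L+2^{O(\sqrt\rho)}\big)\ \text{weights},$$

*where $\Xi=\operatorname{poly}(n,\rho)\sum_{j\le\kappa}\binom rj$. All implied constants are absolute.*

The proof occupies Sections 4 and 5. The choice $\Delta=D+1$ is always available in advance. The next result supplies $\kappa$.

**Proposition 1.** *The degeneracy is always at most $lN_c$. For Lebesgue-almost every choice of $(A,B,C)$ and of the bounds, it is at most $n$, for all costs, horizons and sets $X$.*

*Proof.* The input constraints are independent, which gives the first claim.

For the second, fix $(A,B,C)$ and consider the plants $(\tau A,\tau B,C)$ with $\tau>0$. Their trajectories are $(\tau^tx_t,\tau^tu_t,\tau^ty_t)$. So whether a set of the forms $h_j$ is linearly dependent in the joint variable $(U,x)$ does not depend on $\tau$.

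For each dependent set, fix a nontrivial relation $\sum_j\theta_jh_j=0$ at $\tau=1$. If the whole set is active for the scaled plant, then

$$\sum_j\theta_j\tau^{-t_j}c_j=0,$$

where $t_j$ is the time of constraint $j$ and $c_j$ is the bound it attains. Different constraints at the same time use different bound parameters. The left side is thus a nonzero Laurent polynomial in $\tau$ and the bounds, and it vanishes only on a null set.

There are countably many horizons, sets and choices of sides. The exceptional data form a countable union of semialgebraic sets, and integration in polar coordinates for $(A,B)$ shows that this union is null. Outside it, the active vectors $(g_j,f_j)$ are always independent. Dropping the $n$ coordinates $f_j$ lowers their rank by at most $n$. ∎

Taking $L=\lceil\Delta^{1/3}\rceil$ gives the following.

**Corollary 1.** *Fix $n,m,l$. For almost every plant and bounds, and for all costs and horizons, Problem 1 has a solution with at most*

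$$\operatorname{poly}(\rho)\,\min\{q,2^{\rho/2}\}^{1/3}+2^{O(\sqrt\rho)}\ \le\ 2^{\rho/6+O(\sqrt\rho)}\ \le\ N^{1/3+o(1)}$$

*neurons. Without output constraints, $\operatorname{poly}(n)\,2^{\omega/3+O(\sqrt\omega)}$ neurons suffice for all data and all dimensions.*

## 4 Dividing by the Determinant of a Basis

### 4.1 Computing at a Variable Scale

We describe networks as circuits of linear maps, maxima and minima. A circuit can be arranged in layers at polynomial cost, by carrying signals forward as $z=z_+-(-z)_+$.

Given a signal $s>0$, a bit $\beta$ is held *at scale $s$* by a wire of value $\beta s$. The following operations need no biases.

- **Logic.** AND, OR and NOT are $\min$, $\max$ and subtraction from $s$.
- **Rescaling.** For $0\le s'\le s$, we have $\beta s'=\min\{\beta s,s'\}$.
- **Gating.** If $|z|\le\Lambda s$, then $\beta z=\max\{-\Lambda\beta s,\min\{z,\Lambda\beta s\}\}$.
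- **Signs.** If $z=0$ or $|z|\ge\delta s$, then $\min\{s,z_+/\delta\}$ holds the bit $[z>0]$. We call $\delta$ a *margin*.

A signal is *of order $s$* if its magnitude is at most $s$ times a constant, which may depend on the data and on $X$. Every signal that we gate is obtained from such signals by one of finitely many linear maps. A large enough $\Lambda$ therefore always exists, and it affects only the weights.

**Lemma 2.** *Given the bits of a set $\alpha$ at scale $s$, circuits of size $\operatorname{poly}(\rho)$ multiply signals of order $s$ by $K_\alpha$, by $\hat K_\alpha$ and by $d_\alpha$.*

*Proof.* Each entry of $K_\alpha$ is one of two constants, selected by one bit. Gating therefore multiplies a signal by that entry.

By [15], a $k\times k$ determinant is the sum, over the source–sink paths of a fixed acyclic graph of size $\operatorname{poly}(k)$, of the products of the edge labels. Each label is $\pm1$ or a matrix entry up to sign. Feed the signal into the source, multiply along edges and add at vertices. This multiplies it by $\det K_\alpha$, or by any cofactor. The sign $(-1)^{|\alpha|}$ is applied by gating. ∎

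### 4.2 Sharing Reciprocals

Let $\mathcal D$ be the set of values $d_\alpha$ over the bases whose critical regions meet $X$. Exchanging the two sides of a constraint does not change $d_\alpha$. Hence $|\mathcal D|\le\min\{q,D+1\}\le\Delta$.

**Lemma 3.** *Given $\alpha$ at scale $s$ with $d_\alpha\in\mathcal D$, and a signal $z$ of order $s$, a bias-free network returns $z/d_\alpha$. It has $L\operatorname{poly}(\rho)$ layers of width $\operatorname{poly}(\rho)$, and $O(\rho)$ layers of width $O(\sqrt{\Delta/L})+\operatorname{poly}(\rho)$.*

*Proof.* We first multiply a signal by a selected entry of a table of $k$ constants. Arrange the table as a square matrix, and compute at scale $s$ the indicators of the selected column and row. Gate the signal by each column indicator, apply the matrix, gate by the row indicators, and add. Each indicator is one ReLU of an affine combination of address bits at scale $s$. Apart from address arithmetic, this takes $O(1)$ layers of width $O(\sqrt k)$.

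Sort $\mathcal D$, repeat its largest value as needed, and cut the list into $\lceil\Delta/L\rceil$ blocks of length $L$. Choose one basis for each value. Store three constants per block:

- its least value;
- the reciprocal of the product of its values;
- a dyadic number whose $L\rho$ digits list its chosen bases.

Compute $d_\alpha s$ by Lemma 2. A binary search with $O(\rho)$ lookups finds the last block whose least value is at most $d_\alpha$. This block contains $d_\alpha$. Multiply $z$ by its reciprocal, and multiply $s$ by its dyadic number.

Now read the digits one at a time, by comparing with $s/2$, doubling, and subtracting the digit read. For each basis $\gamma$ obtained, compare $d_\gamma s$ with $d_\alpha s$. Multiply the running signal by $d_\gamma$, except at the first equality. The result is $z/d_\alpha$.

Every comparison is between $s$ times numbers from a fixed finite set, so a margin exists. Only polynomially many signals are kept between steps. ∎

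## 5 Locating the Optimal Basis

### 5.1 Searching with Linear Tests

We use the following result.

**Theorem** (Gärtner [13]). *Let the subsets of a $k$-element set be totally ordered. Suppose that an oracle, given sets $\beta\subseteq V'$, either confirms that $\beta$ is the least subset of $V'$ or returns an earlier subset of $V'$. Then a randomized algorithm, which sees the order only through the oracle, finds the least set in an expected $2^{O(\sqrt k)}$ steps.*

Fix a vector $b^\circ>0$ that is orthogonal to no minimal linear dependency among the rows of $G$. For disjoint index sets $E$ and $V$, a *test* is one of the numbers

$$d_\gamma,\qquad(\hat K_\gamma M)_{ij},\qquad(\hat K_\gamma c)_i,\qquad(\hat K_\gamma c)_i(\hat K_\gamma M)_{kj}-(\hat K_\gamma c)_k(\hat K_\gamma M)_{ij}.$$

Here $E\subseteq\gamma\subseteq E\cup V$, the indices $i,j,k$ lie in $V$, and $c\in\{b,b^\circ\}$. Except in the first expression, $\gamma$ is a basis. Each test is either linear in $b$ or does not involve $b$.

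**Lemma 4.** *Suppose that $b$ is feasible and that every optimal basis $\alpha$ for $b$ satisfies $E\subseteq\alpha\subseteq E\cup V$. A fixed Boolean circuit of size $2^{O(\sqrt\rho)}$, given $(E,V)$ and allowed to query signs of tests, returns an optimal basis for $b$.*

*Proof.* Put $\tilde b=b+\epsilon b^\circ$ with $\epsilon>0$ sufficiently small. Then $\tilde b$ is feasible, and no dependent set of rows can be tight for it. Every basis optimal for $\tilde b$ is optimal for $b$. A linear test at $\tilde b$ has its sign at $b$ or, if that is zero, its sign at $b^\circ$.

*The order.* For $V'\subseteq V$, minimize $\phi(\lambda)=\frac12\lambda^\top M\lambda+\tilde b^\top\lambda$ over the vectors supported on $E\cup V'$ and nonnegative on $V'$. This is dual to the program with equalities on $E$ and inequalities on $V'$. That program is feasible by the hypothesis, and its tight rows are independent. So the minimizer of $\phi$ exists and is unique.

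Call $\beta\subseteq V$ *proper* if $E\cup\beta$ is a basis and $K_{E\cup\beta}^{-1}\tilde b$ is positive on $\beta$. Let $\lambda^\beta$ agree with this vector on $E\cup\beta$ and vanish elsewhere. Order the proper sets by $\phi(\lambda^\beta)$, breaking ties arbitrarily, and put the other sets last.

The minimizer for $V'$ is $\lambda^\beta$, where $\beta$ is its support in $V'$. Hence a proper $\beta\subseteq V'$ is least exactly when $K_{E\cup\beta}^{-1}\tilde b\ge0$ on $V'$. For $V'=V$, the minimizer is the multiplier of the full program, so $E\cup\beta$ is an optimal basis.

*The oracle.* If $\beta$ is not proper, return $\emptyset$, which is. If $\beta$ is proper but not least, choose $j\in V'\setminus\beta$ with negative slack, and perform the step of [14] as follows.

Start with $\gamma=E\cup\beta$, and increase $\lambda_j=\tau$ from zero while keeping the slacks on $\gamma$ at zero. The multipliers on $\gamma$ and the slacks off $\gamma$ form the vector

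$$v(\tau)=K_\gamma^{-1}(\tilde b+\tau Me_j),$$

and $d\phi/d\tau=v_j(\tau)<0$. Since $\phi$ is bounded below, either $v_j$ reaches zero, or a decreasing entry $v_i$ with $i\in\gamma\setminus E$ does. In the second case, delete $i$ from $\gamma$ and continue. In the first case, return the support of $\lambda$ in $V'$.

The returned set is proper. It precedes $\beta$ because the first move has positive length. There are at most $\rho$ deletions, and comparing the times at which two entries vanish needs only signs of tests.

*Removing the randomness.* The oracle is determined by $(E,V)$ and the signs of $2^{O(\rho)}$ linear forms in $b\in\mathbb R^\rho$. There are thus $2^{O(\rho^2)}$ possible oracles. Stop Gärtner's algorithm at twice its expected-time bound, and repeat it $O(\rho^2)$ times. By a union bound, as in [20], one choice of the random bits succeeds for every oracle. We fix that choice. ∎

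### 5.2 Passing from Scale to Scale

A continuous network cannot read the sign of a test that is nearly zero. We therefore search at a displaced state, fix the indices that are clearly decided, and repeat at a smaller scale.

**Proposition 2.** *Suppose that $X$ has degeneracy $0$. There are $(n+1)^2+1$ circuits such that, at each $x\in X$, at least one returns the multiplier for $b(x)$. Each is a chain of $\operatorname{poly}(n,\rho)$ blocks, joined by $\operatorname{poly}(n,\rho)$ signals. Each block is a divider from Lemma 3 or has size $\operatorname{poly}(n)2^{O(\sqrt\rho)}$.*

*Proof.* **Step 1: constants.** Let $\mathcal F$ be the finite family of affine functions of $x$ that consists of the constant $1$, all tests with $b=b(x)$, and all entries of $K_\gamma^{-1}b(x)$ for bases $\gamma$. Choose a direction $x^\circ$ along which every nonconstant member has nonzero slope. Take $\Gamma\ge1$ such that these slopes, and the nonzero constant members, have magnitudes in $[1/\Gamma,\Gamma]$.

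Enlarging $\Gamma$, we can also ensure:

> (∗) For every $x$, the nonzero values $|a(x)|$ with $a\in\mathcal F$ lie in at most $n+1$ intervals of the form $[t,\Gamma t]$.

To see this, sort $\mathcal F$ by increasing $|a(x)|$, and greedily select a linearly independent subfamily. It has at most $n+1$ members. Each $a$ is a combination of members selected no later than it, with coefficients from a fixed finite set. If $a'$ is the last of these, then $|a'(x)|\le|a(x)|\le\Gamma|a'(x)|$.

Independence of the active rows implies strict feasibility, and it persists nearby by continuity of the optimizer. Critical regions that miss $X$ lie at positive distance from it. Hence there is $\eta_0\in(0,1]$ with the following property. For $x\in X$ and $0\le\tau\le\eta_0$, the state $x+\tau x^\circ$ is feasible, its active rows are independent, and each of its optimal bases has $d_\alpha\in\mathcal D$.

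On such a segment the multiplier is unique. Let $w$ be the slack minus the multiplier. Its entries are CPWL in $\tau$, with slopes of magnitude at most $\Gamma$. An optimal basis contains $j$ if $w_j<0$, and omits $j$ if $w_j>0$.

**Step 2: a good displacement.** Call $\eta$ *good for $x$* if no ratio $|a(x)|/|a'(x)|$ of members of $\mathcal F$ lies in the window $[\eta/(2\Gamma),3\Gamma\eta]$. We use one circuit for each of the values

$$\eta=\eta_0(7\Gamma^4)^{-c},\qquad c=0,\dots,(n+1)^2.$$

By (∗), the nonzero ratios lie in $(n+1)^2$ intervals of the form $[t,\Gamma^2t]$. Consecutive windows are separated by a factor greater than $\Gamma^2$, so each interval meets at most one window. Thus some $\eta$ is good. Fix it, and put $\delta=\eta/(2\Gamma)$.

Let $s=|a'(x)|>0$ with $a'\in\mathcal F$. Every $a\in\mathcal F$ then satisfies

$$|a(x)|<\delta s\quad\text{or}\quad|a(x)|>3\Gamma\eta s. \tag{1}$$

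In both cases, the bounds on the slopes give

$$|a(x+\eta sx^\circ)|\ge\delta s\qquad\text{for nonconstant }a\in\mathcal F. \tag{2}$$

**Step 3: the circuit.** Start with $b_0=b(x)$, $s_1=1$, $E_0=\emptyset$, $V_0=\{1,\dots,\rho\}$ and $\lambda=0$. For $i=1,\dots,n+1$, rescale the bits of $(E_{i-1},V_{i-1})$ to $s_i$, and do the following at that scale.

1. Run Lemma 4 on $(E_{i-1},V_{i-1})$, evaluating its tests on $b_{i-1}+\eta s_iSx^\circ$ by Lemma 2. Tests that do not involve $b$ are evaluated with a factor $s_i$. Call the result $\alpha_i$.
2. Compute $v_i=K_{\alpha_i}^{-1}b_{i-1}$ by Lemmas 2 and 3.
3. Set $V_i=\{j\in V_{i-1}:|v_{i,j}|\le\eta s_i\}$ and $E_i=\alpha_i\setminus V_i$. Split $v_i=v_i'+v_i''$, where $v_i''$ is the part on $V_i$.
4. Set $b_i=K_{\alpha_i}v_i''$ and $s_{i+1}=\|v_i''\|_\infty$. Add to $\lambda$ the part of $v_i'$ on $\alpha_i$.

The input $b_{i-1}$ is of order $s_i$; for $i=1$ this uses compactness. A stage with $s_i=0$ receives only zeros and has no biases, so it contributes nothing.

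**Step 4: correctness.** Put $x^{(i)}=x+\eta s_ix^\circ$. We show by induction that, while $s_i>0$:

- **(a)** $b(x)=b_i+K_{\alpha_i}\bar v_i$, where $\bar v_i=v_1'+\dots+v_i'$ vanishes on $V_i$.
- **(b)** Every basis optimal at a point of $[x,x^{(i)}]$ agrees with $\alpha_i$ outside $V_i$.
- **(c)** $s_{i+1}<s_i/\Gamma$, and $s_{i+1}$ is zero or equals $|a(x)|$ for some $a\in\mathcal F$.

Let $\gamma$ be a basis between $E_{i-1}$ and $E_{i-1}\cup V_{i-1}$. For $i>1$, the matrices $K_\gamma$ and $K_{\alpha_{i-1}}$ have the same columns outside $V_{i-1}$. By (a),

$$K_\gamma^{-1}b(x)=K_\gamma^{-1}b_{i-1}+\bar v_{i-1}. \tag{3}$$

This also holds for $i=1$, with $\bar v_0=0$.

The last term of (3) vanishes on $V_{i-1}$, so the tests of stage $i$ have the same values as at $b(x^{(i)})$. They have margin $\delta$, by (2) and the choice of $\Gamma$. Their signs are therefore read exactly. By (b) for the previous stage, Lemma 4 applies, and $\alpha_i$ is optimal at $x^{(i)}$. So $d_{\alpha_i}\in\mathcal D$, and the division is exact.

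Equation (3) with $\gamma=\alpha_i$ gives (a). It also shows that, for $j\in V_{i-1}$, the entry $v_{i,j}$ is the value at $x$ of a member of $\mathcal F$. By (1), the comparisons defining $V_i$ have margin $\delta$, and (c) follows.

For $j\in V_{i-1}\setminus V_i$, (1) gives $|v_{i,j}|>3\Gamma\eta s_i$. Hence $|w_j(x^{(i)})|>2\Gamma\eta s_i$. Since $w_j$ varies by at most $\Gamma\eta s_i$ on $[x,x^{(i)}]$, it keeps its sign there. This proves (b) for these indices. For the others, (b) is inherited from the previous stage.

By (c) and (∗), at most $n+1$ of the scales are nonzero. Let $s_k$ be the last one. Then $b_k=0$. If $\alpha$ is optimal at $x$, (a) and (b) give $b(x)=K_\alpha\bar v_k$. So the multiplier is the part of $\bar v_k$ on $\alpha$. Each $v_i'$ is supported where $\alpha_i$ and $\alpha$ agree, so this is the accumulated vector $\lambda$. ∎

### 5.3 Assembling the Network

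It remains to allow degeneracy, and to select a correct circuit continuously.

*Proof of Theorem 2.* Fix $x'\in X$, with active constraints $I$. There is a closed ball about $x'$ in which, at states of $X$, only constraints from $I$ can be active. At such a state, take an optimal basis and extend its constraints to a maximal independent subset $I\setminus Z$ of $I$. Then $|Z|\le\kappa$, and deleting $Z$ does not change the optimizer at that state.

For fixed $Z$, the states of $X$ in the ball at which deletion preserves the optimizer form a compact set. Covering $X$ by finitely many balls, we obtain

$$X=\bigcup_{|Z|\le\kappa}X_Z .$$

Each $X_Z$ is compact. On it, the program without $Z$ has the original optimizer and degeneracy $0$. Its optimal bases on $X_Z$ are optimal for the original program, so their determinants lie in $\mathcal D$.

Proposition 2 uses only the standard form of Section 2.2. Apply it to each reduced program, and extend the multipliers by zero. We obtain a list of circuits, at least one of which returns a true multiplier at each $x\in X$.

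To select it, we use a standard error bound (cf. [21]). For any $\lambda\in\mathbb R^\rho$ and any feasible $b$, put $e(\lambda)=\min\{\lambda,b+M\lambda\}$. Then $\lambda-e(\lambda)$ is an exact multiplier for $b+(M-\mathrm{Id})e(\lambda)$. Since $z^*$ is Lipschitz, there is a constant $c$ with

$$\|-H^{-1}G^\top\lambda-z^*(b)\|_\infty\le c\,\|e(\lambda)\|_1 .$$

A true multiplier has $e(\lambda)=0$. Therefore, entrywise on $X$,

$$z^*(b(x))=\max_\lambda\big(-H^{-1}G^\top\lambda-c\,\|e(\lambda)\|_1\mathbf 1\big),$$

where $\lambda$ runs over the outputs of our circuits. Adding $\Phi_\emptyset(x)$ and keeping the first $m$ entries gives $\mu_{\rm MPC}(x)$.

Run the circuits one after another, carrying $x$ and the running maximum. This uses at most $\Xi$ blocks, and Lemma 3 gives the stated counts. The data, the tables and the fixed random bits enter only as weights. Padding each block to its size bound makes the architecture depend only on the listed parameters. ∎

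## 6 Discussion: Limits on Further Reduction

No theorem about general CPWL functions can give a cube root. The slopes of a network are integer polynomials in its weights. A function with $q$ algebraically independent slopes therefore needs $q$ weights, and hence $\Omega(\sqrt q)$ neurons.

Theorem 2 uses weights of very high precision. The next result shows that without such weights, Theorem 1 is optimal in the worst case up to a polynomial factor.

**Theorem 3.** *For $m=l=1$ and every $N_c$, there are rational data of polynomial bit length with $n=3N_c+2$, and a compact feasible set $X$, with the following property. In any rational ReLU network that equals $\mu_{\rm MPC}$ on $X$, whatever its depth, the weights have total bit length $\Omega(2^{\rho/2}/\sqrt\rho)$.*

*Proof.* Write $T=N_c$, so that $\rho/2=2T+1$. Let the plant be the shift register $x_t=(u_{t-1},\dots,u_{t-n})$, with output

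$$y_t=u_{t-n}+\sum_{k=1}^T\frac{u_{t-k}}{(k-1)!}.$$

Take all bounds to be $\pm1$. The coordinates $p=(u_{-T},\dots,u_{-2T})$ and $\sigma=u_{-2T-1}$ of the initial state occur in no constraint, and they are still present in $x_{T+1}$. With $Q=0$ and $R=1$, we can therefore choose $P\succeq0$ so that

$$J=\|U\|^2+\|U-p\|^2+\frac2\vartheta(v^\top U-\sigma)^2 .$$

The integer vector $v$ and the positive integer $\vartheta$ are chosen below.

*Many subspaces.* For $0\le t<T$, give index $t$ to the constraints on $u_t$ and $y_{t+1}$. The output rows form the Pascal matrix, up to scaling of rows and columns. Its minor with rows $t_1<\dots<t_k$ and columns $s_1<\dots<s_k$ is nonzero exactly when $s_i\le t_i$ for all $i$ [22]. It follows that a set of these constraints is independent if, for every $t$, it has at most $t+1$ members of index at most $t$.

Let $\mathcal A$ consist of the sets that have at most $t$ such members, for every $t$. Counting ballot sequences gives $|\mathcal A|\ge\binom{2T-2}{T-1}$. Adding any one of the other indexed constraints to a set in $\mathcal A$ preserves independence. So these sets have distinct spans, and no span contains the row of $u_0$.

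Let $\Pi_\alpha$ be the orthogonal projector onto the common kernel of the rows of $\alpha\in\mathcal A$. The first entry $(\Pi_\alpha v)_0$ is a nonzero polynomial in $v$, and so is $v^\top(\Pi_\alpha-\Pi_\beta)v$ for $\alpha\ne\beta$. The product of all these polynomials has degree $2^{O(T)}$. Fix an integer vector $v$ with $O(T)$-bit entries at which it is nonzero.

*The gains.* Each $\alpha\in\mathcal A$ is the active set on an open set of states. Indeed, set the inputs in $\alpha$ to $1$ and the others to $0$. Use the coordinates $u_{t-n}$ to do the same for the outputs. Then choose $p$ so that all multipliers on $\alpha$ equal $1$. Let $X$ be the union of one small closed ball for each $\alpha$. On that ball, differentiating the stationarity condition gives

$$\frac{\partial\mu_{\rm MPC}}{\partial\sigma}=\frac{(\Pi_\alpha v)_0}{\vartheta+v^\top\Pi_\alpha v}. \tag{4}$$

*Many primes.* Write $v^\top\Pi_\alpha v=a_\alpha/c_\alpha$ in lowest terms. Choose a large integer $Y=2^{\operatorname{poly}(T)}$ that bounds all $a_\alpha$, $c_\alpha$ and $|a_\alpha c_\beta-a_\beta c_\alpha|$, and the magnitudes of the numerators of the $(\Pi_\alpha v)_0$. A prime greater than $Y$ that divides $c_\alpha\vartheta+a_\alpha$ divides the reduced denominator of (4). It cannot also divide $c_\beta\vartheta+a_\beta$ for $\beta\neq\alpha$.

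Let $\vartheta$ range over $(Y^3,2Y^3]$. Each prime power divides $c_\alpha\vartheta+a_\alpha$ for at most one residue class of $\vartheta$. By Mertens' estimate, the primes $\pi\le Y$ contribute at most

$$\sum_{\pi\le Y}\Big(\frac{Y^3\log\pi}{\pi-1}+\log(3Y^4)\Big)=Y^3\big(\log Y+O(1)\big)$$

to $\sum_\vartheta\log(c_\alpha\vartheta+a_\alpha)$. Every term of this last sum exceeds $3\log Y$. So at least half of the numbers $c_\alpha\vartheta+a_\alpha$ have a prime factor greater than $Y$. By averaging, some $\vartheta$ puts $|\mathcal A|/2$ distinct primes into the denominators of (4).

Slopes are integer polynomials in the weights, so each of these primes divides the denominator of some weight. The total bit length is thus at least $|\mathcal A|/2=\Omega(4^T/\sqrt T)$. ∎

These results have limits. Both architectures are deep and remain exponential in the horizon, and we make no claim about training them. We do not know whether the exponent $1/3$ is optimal, or whether it can be attained under large degeneracy. The terminal weight in Theorem 3 is positive semidefinite but is not a Riccati solution. Finally, a law whose first input is known to have very few pieces may be represented more cheaply by [5].

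## 7 Numerical Comparison

The table evaluates the closed-form bounds for $n=2$ and $m=l=1$; no networks were trained. The AReN column counts only its first layer, at the least possible value $N=2^{\rho/2}$. The next column inserts the a priori region bound $\bar q=\sum_{j\le\omega}2^j\binom rj$ into the quadratic bound of [5], omitting its constant.

| $N_c$ | $\rho$ | AReN, first layer | $\bar q^{\,2}$ | Theorem 1, all neurons |
|---|---|---|---|---|
| 3 | 14 | $1.1\times10^{6}$ | $8.8\times10^{5}$ | 882 |
| 5 | 22 | $4.3\times10^{9}$ | $2.6\times10^{9}$ | 16,335 |
| 7 | 30 | $1.8\times10^{13}$ | $8.5\times10^{12}$ | 296,634 |

The further gain of Theorem 2 is asymptotic and is not expected at these horizons.
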